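\documentclass[3p, authoryear, 10pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[colorlinks]{hyperref}
\usepackage{cleveref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newproof{proof}{Proof}

\newcommand{\dd}{\mathrm d}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\GG}{\mathcal G}

\begin{document}

\begin{frontmatter}
\title{The price of averaging single-threshold bets for monotonic processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Uniform confidence bands for the mean $F$ of a bounded monotonic process can be built by betting separately at each threshold $y$ and averaging the wealths under a prior. We study how narrow such bands can be, to first order, for $T$ i.i.d.\ observations with continuous mean and standard deviation $\sigma(y)$. If the prior does not depend on the candidate mean under test, no betting strategy brings the half-width below $\sigma(y)\sqrt{T^{-1}\log T}$, except on a set of thresholds of vanishing $\dd F$-measure. This rules out the iterated-logarithm refinement suggested by Clerico, Flynn and Rebeschini. If the prior may depend both on the candidate and on $n=o(T)$ pilot observations, the optimal half-width for a cumulative distribution function (CDF) is $\sigma(y)\sqrt{2T^{-1}\log(T/(n+\sqrt T))}$. Here the lower bound holds at typical thresholds of a random CDF, and an explicit band attains it for every continuous mean. Finally, if wealth is moved between thresholds only at deterministic dates $n_1<n_2<\cdots$, then anytime-valid CDF bands with confidence above $1/2$ can shrink at the iterated-logarithm rate, in probability, if and only if $n_{i+1}\leq n_i(\log n_i)^{O(1)}$.
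\end{abstract}
\end{frontmatter}

\section{Introduction}

We ask how tight a uniform confidence band for the mean of a monotonic process can be, when it is obtained by \emph{averaging} bets placed at single points of the domain. The leading example is the cumulative distribution function (CDF), $F(y)=\PP(X\leq y)$. To test a candidate $G$ on observations $X_1,\dots,X_T$, one places a gambler at each threshold $y$, lets them bet on the coins $\mathbb I\{X_t\leq y\}-G(y)$, and rejects $G$ if their average wealth under a prior is large. \citet{clerico2025} turned this scheme into explicit, anytime-valid and variance-adaptive bands for any bounded monotonic process.

For a regular CDF these bands shrink at the rate $\sqrt{T^{-1}\log T}$, while other methods achieve $\sqrt{T^{-1}\log\log T}$ \citep{howard2022}. \citet[Section~7]{clerico2025} attribute the gap to the regret of their betting strategy, and suggest that a different strategy would close it. Other improvements also come to mind. One could invert the test exactly, let the prior depend on the candidate $G$, or learn the prior from a \emph{pilot}, namely from the first $n$ observations.

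In this work, we determine what these changes can achieve, to first order, for i.i.d.\ observations with a continuous mean. Write $\sigma(y)$ for the standard deviation of the process at $y$. If the prior does not depend on $G$, the half-width is at least $\sigma(y)\sqrt{T^{-1}\log T}$ outside a set of thresholds of vanishing $\dd F$-measure, whatever the bets and the pilot (\Cref{pro:blind}). The gap therefore comes from the averaging, and no betting strategy removes it. If the prior may depend on both $G$ and a pilot of size $n=o(T)$, the optimal half-width for a CDF is
\begin{equation}\label{eq:main}
\sigma(y)\sqrt{\frac{2\ell(n,T)}{T}}\,,\qquad\text{where}\quad \ell(n,T)=\log\frac{T}{n+\sqrt T}\,.
\end{equation}
We prove the lower bound at typical thresholds of a random CDF with density in $[\frac12,\frac32]$ (\Cref{pro:lower}), and attain it for every monotonic process with continuous mean (\Cref{pro:upper}). So, the first $\sqrt T$ pilot observations bring no first-order gain, and beyond that size the price of uniformity is $\log(T/n)$. Without a pilot, the CDF band of \citet{clerico2025} can be narrowed by a factor $\sqrt2$, and typically by no more. We also characterise the deterministic schedules for moving wealth between thresholds that allow the iterated-logarithm rate, in probability, at confidence above $1/2$. The sparsest ones have order $\log T/\log\log T$ dates before time $T$ (\Cref{pro:dates}).

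The two terms in $n+\sqrt T$ have a simple origin. A bump of height about $T^{-1/2}$ can be added to $F$ without breaking monotonicity if it is wider than $T^{-1/2}$, and the pilot cannot detect it if it is wider than $n/T$. Only the gamblers under the bump can profit from it, and their share of the capital is typically comparable to its width.

\paragraph{Related work}
The lower bounds known for arbitrary anytime-valid CDF bands are of iterated-logarithm order \citep{howard2022, cai2026}, and so do not explain a factor $\log T$. That factor appears in several upper bounds, including Theorem~5 of \citet{howard2022} and the bands for dependent data of \citet{mineiro2023} and \citet{hultberg2026}. Among limitations of PAC-Bayesian methods, \citet{livni2020} show that they cannot give distribution-free learning guarantees for thresholds, and \citet{li2026} prove an entropy lower bound for certificates that treat each hypothesis separately and hold under all loss laws. Our bounds concern the strongly dependent coordinates of one monotonic process, and allow every gambler to see all the data. Averaging is a natural operation to study, as it is the only admissible way to merge finitely many arbitrarily dependent e-values \citep{wang2025}. Chaining, also in its PAC-Bayesian form \citep{audibert2007}, compares pairs of thresholds and falls outside our class.

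Using part of a sample to choose what to test is an old idea \citep{cox1975}, and priors learnt in this way are known to improve PAC-Bayesian bounds \citep{ambroladze2007, dziugaite2021}. We know of no earlier sharp trade-off such as \eqref{eq:main}. Our lower bounds combine a standard change of measure with an averaging over the true distribution, as in the theory of superefficiency \citep{lecam1953}. Our band borrows the monotonicity of coin-betting intervals from \citet{clerico2025}, a grid on the quantile scale from \citet{howard2022}, and a mixture of stakes in the style of \citet{robbins1970} and \citet{orabona2023}.

\paragraph{Notation}
We write $x_+=\max\{x,0\}$, and use natural logarithms. The Stieltjes measure of $F$ is $\dd F$. Limits are taken along sequences on which $T\to\infty$, and we usually omit the index of the sequence. The symbols $O_\PP$ and $o_\PP$ denote stochastic orders.

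\section{Setting}

Let $(X_t)_{t\geq1}$ be i.i.d.\ with law $P$ on a Borel set $\X\subseteq\R^d$. Let $\Y=[0,1]$, and let $f:\X\times\Y\to[0,1]$ be Borel and non-decreasing in its second argument. For a law $Q$ on $\X$, set $F_Q(y)=\E_Q[f(X,y)]$. We write $F=F_P$, $\sigma^2(y)=\mathrm{Var}_P(f(X,y))$ and $\hat F_n(y)=\frac1n\sum_{t=1}^nf(X_t,y)$. The set $\GG$ of \emph{candidates} consists of all continuous non-decreasing maps $\Y\to[0,1]$, and we assume throughout that $F\in\GG$. Since $f(X,y)-f(X,z)$ has constant sign and modulus at most one,
\begin{equation}\label{eq:sigma}
|\sigma(y)-\sigma(z)|\leq\sqrt{|F(y)-F(z)|}\,.
\end{equation}
CDF estimation is the case $\X=[0,1]$ and $f(x,y)=\mathbb I\{x\leq y\}$.

Fix $0\leq n<T$, and call $(X_1,\dots,X_n)$ the pilot. An \emph{$(n,T)$-average} is a family of statistics
$$W(G)=\int_\Y M^G(y)\,\dd\pi^G(y)\,,\qquad G\in\GG\,,$$
with the following two properties.\footnote{All objects are assumed jointly measurable in $G$, $y$ and the data, where $\GG$ has the uniform topology. For the limits of a band, universal measurability is enough.}
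\begin{itemize}
\item[(A1)] The \emph{prior} $\pi^G$ is a finite measure on $\Y$, determined by $G$ and the pilot. It satisfies $\E[\pi^G(\Y)]\leq1$ whenever the pilot is drawn from a law $Q$ with $F_Q=G$.
\item[(A2)] The \emph{wealth} $M^G(y)\in[0,\infty]$ is determined by $G$, $y$ and $X_1,\dots,X_T$. For each value of the pilot, its expectation is at most one whenever $X_{n+1},\dots,X_T$ are drawn from a law $Q$ with $F_Q(y)=G(y)$.
\end{itemize}
Condition (A2) says that the gambler at $y$ bets only against the value $G(y)$. We call the average \emph{blind} if $\pi^G$ is a probability measure that does not depend on $G$.

Let $\delta\in(0,1)$. A band $[L_T,U_T]$ is \emph{based on} $W$ at level $\delta$ if $L_T\leq G\leq U_T$ for every $G\in\GG$ such that $W(G)<1/\delta$. By Markov's inequality, it contains $F$ with probability at least $1-\delta$. This definition covers the exact inversion of the test over $\GG$, and all its relaxations.

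The band in Proposition~1 of \citet{clerico2025} is based on a blind $(0,T)$-average. Its prior is uniform, $M^G(y)$ is the Krichevsky--Trofimov wealth for the coins $f(X_t,y)-G(y)$, and the passage from a bound on the average wealth to the band is a pathwise argument that applies to every $G\in\GG$. Weighted union bounds over thresholds are also averages, with $M^G(y)$ equal to the indicator of rejection at $y$ divided by $\delta\pi^G(\{y\})$. When the wealths are supermartingales, all the gamblers can be stopped as soon as their average reaches $1/\delta$. Hence, the intersection of the resulting bands over the times $n<t\leq T$ is covered too.

\section{Lower bounds}

In this section $\delta$ is fixed. We measure the tightness of a band through
$$p_T(y,x)=\max\Big\{\PP\big(U_T(y)<F(y)+x\big)\,,\;\PP\big(L_T(y)>F(y)-x\big)\Big\}\,.$$
Coverage gives $p_T(y,0)\leq\delta$. If $p_T(y,x)\leq\delta$ for some $x>0$, then each limit of the band is at distance at least $x$ from $F(y)$, with probability at least $1-\delta$.

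We start with two estimates that are also needed in the next section. First, the series of the logarithm gives
\begin{equation}\label{eq:log}
\log(1+v)\geq v-\frac{v^2}{2(1-\alpha)}\qquad\text{for }|v|\leq\alpha<1\,.
\end{equation}
Second, let $N=T-n$ and
$$D=\max_{j\in\{1,2\}}\sup_{z\in\Y}\Big|\frac1N\sum_{t=n+1}^Tf(X_t,z)^j-\E_P[f(X,z)^j]\Big|\,.$$
Both $f$ and $f^2$ are monotonic with continuous mean, so \Cref{lemma:local} (with $b=1$) shows that $D=O_\PP(N^{-1/2})$, uniformly in $f$ and $P$. Expanding the square, for all $z\in\Y$ and $\mu\in[0,1]$ we have
\begin{equation}\label{eq:square}
\frac1N\sum_{t=n+1}^T\big(f(X_t,z)-\mu\big)^2\leq\sigma^2(z)+\big(\mu-F(z)\big)^2+3D\,.
\end{equation}

\paragraph{Undetected bumps}
The next lemma shows that an average has no power against a bump that receives too little prior mass.

\begin{lemma}\label{lemma:bump}
Fix $f$, $P$, $y\in\Y$ and $a\in(0,\sigma(y))$. Consider sequences of $(n,T)$-averages $W$, candidates $G\in\GG$, intervals $I\subseteq\Y$, and numbers $\ell\leq\frac12\log T$ with $\ell\to\infty$. Let $\epsilon=a\sqrt{2\ell/T}$, and assume that
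\begin{itemize}
\item[(i)] $G=F$ outside $I$, $|G-F|\leq\epsilon$ on $I$, and $\sup_{z\in I}|F(z)-F(y)|\to0$;
\item[(ii)] $\PP\big(\pi^G(I)>\ell^4e^{-\ell}\big)\to0$;
\item[(iii)] $\limsup\E\big[\min\{1,\theta\pi^G(\Y)\}\big]\leq\theta$ for every $\theta>0$.
\end{itemize}
Then $\limsup\PP\big(W(G)\geq1/\delta\big)\leq\delta$.
\end{lemma}
\begin{proof}
By (i) and \eqref{eq:sigma}, $\sigma(z)\to\sigma(y)$ uniformly on $I$. So $\lambda_z=(G(z)-F(z))/\sigma^2(z)$ is eventually well defined on $I$, and is uniformly $O(\sqrt{\ell/T})$. Once $|\lambda_z|<1$, define a law $Q_z$ and a likelihood ratio $R(z)$ by
$$\frac{\dd Q_z}{\dd P}(x)=1+\lambda_z\big(f(x,z)-F(z)\big)\,,\qquad R(z)=\prod_{t=n+1}^T\frac{\dd Q_z}{\dd P}(X_t)\,.$$
We have $F_{Q_z}(z)=F(z)+\lambda_z\sigma^2(z)=G(z)$. Hence, (A2) and Tonelli's theorem give
\begin{equation}\label{eq:change}
\E\Big[\int_IM^G(z)R(z)\,\dd\pi^G(z)\,\Big|\,X_1,\dots,X_n\Big]\leq\pi^G(I)\,.
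\end{equation}
From \eqref{eq:log} and \eqref{eq:square}, uniformly on $I$,
$$-\log R(z)\leq|\lambda_z|ND+\frac{\lambda_z^2N(\sigma^2(z)+3D)}{2(1-|\lambda_z|)}\leq\Big(\frac{a^2}{\sigma^2(y)}+o_\PP(1)\Big)\ell\,,$$
where we used $ND=O_\PP(\sqrt T)$ and $\lambda_z^2N\sigma^2(z)\leq2a^2\ell/\sigma^2(z)$. Fix $\beta\in(a^2/\sigma^2(y),1)$. With probability tending to one, $R\geq e^{-\beta\ell}$ on $I$. Since $\ell^4e^{(\beta-1)\ell}\to0$, it follows from \eqref{eq:change}, (ii) and Markov's inequality that $\int_IM^G\dd\pi^G\to0$ in probability.

For $z\notin I$, condition (A2) applies with $Q=P$. So, for any $\theta>\delta$, the probability that $\int_{\Y\setminus I}M^G\dd\pi^G\geq1/\theta$, given the pilot, is at most $\min\{1,\theta\pi^G(\Y)\}$. By (iii), we get $\limsup\PP(W(G)\geq1/\delta)\leq\theta$. Let $\theta$ decrease to $\delta$.\qed
\end{proof}

\paragraph{Blind priors}
For blind averages we obtain a lower bound for each individual process. The prior may even be chosen with knowledge of $P$.

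\begin{proposition}\label{pro:blind}
Fix $f$ and $P$ such that $F$ is continuous. For each $T$, let $[L_T,U_T]$ be based at level $\delta$ on a blind $(n,T)$-average, where $n<T$ may depend arbitrarily on $T$. Then, for every $c\in(0,1)$,
$$\int_\Y\Big(p_T\big(y,\,c\,\sigma(y)\sqrt{T^{-1}\log T}\big)-\delta\Big)_+\dd F(y)\longrightarrow0\,.$$
\end{proposition}
\begin{proof}
Write $\pi$ for the prior, and let $\ell=\frac12\log T$. For a rational $a\in(0,\frac12)$, let $\epsilon=a\sqrt{2\ell/T}=a\sqrt{2\ell}\,e^{-\ell}$ and
$$I_y=\big\{z\in\Y:|F(z)-F(y)|\leq\epsilon\big\}\,,\qquad G_y^\pm=F\pm\big(\epsilon-|F-F(y)|\big)_+\,.$$
As $F$ is continuous, for each $z$ the set $\{y:z\in I_y\}$ has $\dd F$-measure at most $2\epsilon$. Thus $\int\pi(I_y)\dd F(y)\leq2\epsilon$, and
$$\int_\Y\PP\big(\pi(I_y)>\ell^4e^{-\ell}\big)\,\dd F(y)\leq2\epsilon\,e^\ell\ell^{-4}\longrightarrow0\,.$$
Every subsequence therefore has a further subsequence along which this integrand tends to zero, for $\dd F$-almost every $y$ and all rational $a$. Work along it, and fix such a $y$.

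If $\sigma(y)=0$, we use $p_T(y,0)\leq\delta$. Otherwise $0<F(y)<1$, and so $G_y^\pm\in\GG$ eventually. Pick a rational $a\in(c\sigma(y),\sigma(y))$. \Cref{lemma:bump} applies to $G_y^+$ and to $G_y^-$, condition (iii) being trivial. If $W(G_y^+)<1/\delta$ then $U_T(y)\geq F(y)+\epsilon$, and if $W(G_y^-)<1/\delta$ then $L_T(y)\leq F(y)-\epsilon$. Hence $\limsup p_T(y,\epsilon)\leq\delta$. As $p_T(y,\cdot)$ is non-decreasing, dominated convergence proves the claim along the further subsequence, and hence along the whole sequence.\qed
\end{proof}
For the uniform prior, $\pi(I_y)=O(\epsilon)$ at every $y$ where $F$ has a positive derivative. The integrand in \Cref{pro:blind} then tends to zero at each such point.

\paragraph{Arbitrary priors}
When the prior depends on $G$, no such bound can hold for every $F$. Indeed, given a guess $F_0\in\GG$, one can put all the mass at a maximiser of $|G-F_0|$ and apply Hoeffding's test there. If $F=F_0$, every accepted candidate is within $\|\hat F_T-F\|_\infty+\sqrt{\log(2/\delta)/(2T)}$ of $F$. We therefore hide the bump among the irregularities of a random CDF.

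For $k\geq0$ and $0\leq j<2^k$, let $H_{k,j}$ be the Haar function equal to $1$ on the left half of $[j2^{-k},(j+1)2^{-k})$, to $-1$ on the right half, and to $0$ elsewhere. Let $\Pi$ be the law of the CDF on $[0,1]$ with density
$$1+\sum_{k\geq0}\sum_{j<2^k}\xi_{k,j}H_{k,j}\,,$$
where the $\xi_{k,j}$ are independent and uniform on $[-\gamma_k,\gamma_k]$, with $\gamma_k=\frac1{2(k+1)(k+2)}$. Since $\sum_k\gamma_k=\frac12$, this density takes values in $[\frac12,\frac32]$. The law $\Pi$ does not depend on $n$, $T$, or the band.

\begin{proposition}\label{pro:lower}
Consider CDF estimation, and a sequence of pairs $(n,T)$ with $T\to\infty$ and $n/T\to0$. Let $[L_T,U_T]$ be based at level $\delta$ on any $(n,T)$-average. Then, for every $c\in(0,1)$,
$$\iint\Big(p_T\big(y,\,c\,\sigma(y)\sqrt{2\ell(n,T)/T}\big)-\delta\Big)_+\dd y\,\dd\Pi(F)\longrightarrow0\,,$$
where $p_T$ and $\sigma=\sqrt{F(1-F)}$ refer to observations with CDF $F$.
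\end{proposition}
\begin{proof}
Write $\ell=\ell(n,T)$, so that $\ell\to\infty$ and $\ell\leq\frac12\log T$. We assume throughout that $\ell$ is large. Fix a rational $a\in(0,\frac12)$ and a sign, and let $\epsilon=a\sqrt{2\ell/T}\leq\sqrt{\ell/T}$. Choose $w=2^{-K}$, with $K$ an integer, in $[\ell^3e^{-\ell},2\ell^3e^{-\ell})$. Then $K=O(\ell)$ and, since $e^{-\ell}=(n+\sqrt T)/T$,
\begin{equation}\label{eq:scales}
\epsilon/w\leq\ell^{-5/2}\,,\qquad n\epsilon^2/w\leq\ell^{-2}\,.
\end{equation}
For $y\in[w,1-w)$, let $i=\lfloor y/w\rfloor$ and $I_y=[(i-1)w,(i+2)w]$. Let $h_y$ be the continuous function that vanishes outside $I_y$, equals $\pm\epsilon$ on $[iw,(i+1)w]$, and is affine on the two remaining pieces. In particular, $h_y(y)=\pm\epsilon$. By \eqref{eq:scales}, $F+h_y$ is a CDF for $\Pi$-almost every $F$. We will use two bounds in total variation.

The first says that the pilot does not reveal the bump. As the density of $F$ is at least $\frac12$, the $\chi^2$-divergence of $F+h_y$ from $F$ is at most $2\int(h_y')^2=4\epsilon^2/w$. The relative entropy between the two laws of the pilot is then at most $4n\epsilon^2/w$. By Pinsker's inequality and \eqref{eq:scales}, their total variation distance is at most $\sqrt2/\ell$.

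The second says that the candidate does not reveal the bump. The function $h_y'$ has integral zero and is constant on dyadic intervals of length $2^{-K}$. So $h_y'=\sum_{k<K}\sum_j\theta_{k,j}H_{k,j}$, where $\theta_{k,j}=2^k\int h_y'H_{k,j}$, and $\sum_j|\theta_{k,j}|\leq2^k\int|h_y'|=2^{k+1}\epsilon$. Adding $h_y$ to $F$ shifts each $\xi_{k,j}$ by $\theta_{k,j}$. Hence, for $F\sim\Pi$, the total variation distance between the law of $F+h_y$ and $\Pi$ is at most
$$\sum_{k<K}\sum_j\frac{|\theta_{k,j}|}{2\gamma_k}\leq2K(K+1)\frac\epsilon w=O(\ell^{-1/2})\,.$$

For a continuous CDF $G$, write $\PP_G$ for the law of observations drawn from $G$, and let
$$\phi(G,y)=\PP_G\big(\pi^G(I_y)>\ell^4e^{-\ell}\big)\,.$$
A point $z$ belongs to $I_y$ only if $|y-z|\leq2w$. By (A1) and Markov's inequality, $\int_w^{1-w}\phi(G,y)\dd y\leq4we^\ell\ell^{-4}\leq8/\ell$ for every such $G$. Applying the two total variation bounds in turn,
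\begin{align*}
\int_w^{1-w}\!\!\int\PP_F\big(\pi^{F+h_y}(I_y)>\ell^4e^{-\ell}\big)\,\dd\Pi(F)\,\dd y
&\leq\int_w^{1-w}\!\!\int\phi(F+h_y,y)\,\dd\Pi(F)\,\dd y+\frac{\sqrt2}\ell\\
&\leq\int_w^{1-w}\!\!\int\phi(F,y)\,\dd\Pi(F)\,\dd y+O(\ell^{-1/2})=O(\ell^{-1/2})\,.
\end{align*}

Thus, every subsequence has a further subsequence along which condition (ii) of \Cref{lemma:bump} holds for $G=F+h_y$ and $I=I_y$, for almost every $(F,y)$, all rational $a$, and both signs. Condition (i) holds by construction. Condition (iii) follows from the first total variation bound and (A1), which show that the expectation in (iii) is at most $\theta+\sqrt2/\ell$. For such a pair $(F,y)$ with $y\in(0,1)$, pick a rational $a\in(c\sigma(y),\sigma(y))$. \Cref{lemma:bump} gives $\limsup p_T(y,\epsilon)\leq\delta$, and we conclude by dominated convergence, as in \Cref{pro:blind}.\qed
\end{proof}

\section{A matching method}\label{sec:method}

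We return to a general $f$, fix $n\geq0$ and $\delta\in(0,1)$, and construct a band that attains \eqref{eq:main}.

\paragraph{Coin-betting}
Let $\nu$ be the measure on $(0,\frac12]$ with density $\alpha\mapsto\frac1{2\alpha}\big(1+|\log(\alpha\sqrt{n+1})|\big)^{-2}$. Its mass is at most one. For $T\geq n$, $z\in\Y$ and $\mu\in[0,1]$, define
$$M_T^\pm(z,\mu)=\int\prod_{t=n+1}^T\Big(1\pm\alpha\big(\mu-f(X_t,z)\big)\Big)\,\dd\nu(\alpha)\,.$$
The wealth $M_T^+$ is non-decreasing in $\mu$ and non-increasing in $z$, and the reverse holds for $M_T^-$. For $k\geq1$, let $B_k=10\cdot2^kk(k+1)/\delta$ and
$$\mu_k^+(z)=\sup\big\{\mu\in[0,1]:M_T^+(z,\mu)<B_k\big\}\,,\qquad\mu_k^-(z)=\inf\big\{\mu\in[0,1]:M_T^-(z,\mu)<B_k\big\}\,.$$
These sets contain $0$ and $1$, respectively, and both $\mu_k^+$ and $\mu_k^-$ are non-decreasing in $z$.

\paragraph{Leveraging the pilot}
For $n\geq1$, the level sets of $y\mapsto\lfloor2^k\hat F_n(y)\rfloor$ split $\Y$ into at most $2^k+1$ intervals, which we call \emph{cells}. Let $C_k(y)$ be the cell containing $y$. Within a cell, the pilot mean serves as a template for carrying a confidence limit from one point to another. We define
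\begin{equation}\label{eq:band}
\begin{aligned}
U_T(y)&=\inf_{k\geq1}\min\Big\{\mu_k^+(y)+2^{-k}\,,\;\sup_{z\in C_k(y)}\big(\mu_k^+(z)+\hat F_n(y)-\hat F_n(z)\big)+\tfrac1n\Big\}\,,\\
L_T(y)&=\sup_{k\geq1}\max\Big\{\mu_k^-(y)-2^{-k}\,,\;\inf_{z\in C_k(y)}\big(\mu_k^-(z)+\hat F_n(y)-\hat F_n(z)\big)-\tfrac1n\Big\}\,.
\end{aligned}
\end{equation}
The second entries are omitted when $n=0$.

\begin{proposition}\label{pro:upper}
Assume that $F$ is continuous.
\begin{itemize}
\item[(a)] For every $T>n$, the band \eqref{eq:band} is based at level $\delta$ on an $(n,T)$-average. With probability at least $1-\delta$, it contains $F$ for all $T>n$ simultaneously.
\item[(b)] Let $n$ and $\delta$ depend on $T$, with $n\leq T/2$, and suppose that $\Lambda=\ell(n,T)+\log(1/\delta)$ satisfies $\Lambda\to\infty$ and $\Lambda/T\to0$. Then, for every $\eta>0$, with probability tending to one,
$$\max\big\{U_T(y)-F(y)\,,\;F(y)-L_T(y)\big\}\leq\big(\sigma(y)+\eta\big)\sqrt{\frac{2\Lambda}{T-n}}\qquad\text{for all }y\in\Y\,.$$
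\end{itemize}
\end{proposition}
\begin{proof}
(a) Fix $G\in\GG$ and $k\geq1$, and let $m=2^k$. For $0\leq j\leq m+1$, let $z_j$ be the smallest $z$ with $G(z)\geq j/m$, or $z_j=1$ if there is none. If $n\geq1$, also select in each cell two points at which $G-\hat F_n$ is within $1/n$ of its supremum and of its infimum over that cell, respectively.\footnote{The choice can be made measurably. Since $G$ is continuous and $\hat F_n$ is monotonic, the supremum and infimum are unchanged if we keep only the rational points of the cell and those of its end points that belong to it. We take the first suitable point in an enumeration of this set.} Let $S_k$ collect the $z_j$ and the selected points. It has at most $3m+4\leq5m$ elements. Let $\pi^G$ be the sum over $k$ of the measures that give mass $1/(5\cdot2^kk(k+1))$ to each point of $S_k$. Then $\pi^G(\Y)\leq1$, and
\begin{equation}\label{eq:W}
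W_{n,T}(G)=\int_\Y\tfrac12\big(M_T^+(z,G(z))+M_T^-(z,G(z))\big)\,\dd\pi^G(z)
\end{equation}
is an $(n,T)$-average.

Suppose that $W_{n,T}(G)<1/\delta$. For every $k$ and $z\in S_k$, we then have $M_T^\pm(z,G(z))<B_k$, and so $\mu_k^-(z)\leq G(z)\leq\mu_k^+(z)$. Fix $y$ and let $j=\lfloor mG(y)\rfloor$. We have $z_j\leq y\leq z_{j+1}$, with $G(z_j)\geq j/m$ and, by continuity, $G(z_{j+1})\leq(j+1)/m$. As $\mu_k^\pm$ are non-decreasing,
$$\mu_k^-(y)-\tfrac1m\leq G(z_{j+1})-\tfrac1m\leq G(y)\leq G(z_j)+\tfrac1m\leq\mu_k^+(y)+\tfrac1m\,.$$
Moreover, if $z$ is the near-maximiser selected in $C_k(y)$, then
$$G(y)-\hat F_n(y)\leq G(z)-\hat F_n(z)+\tfrac1n\leq\mu_k^+(z)-\hat F_n(z)+\tfrac1n\,.$$
The near-minimiser gives the corresponding lower bound. Hence $L_T\leq G\leq U_T$. Finally, $(W_{n,T}(F))_{T\geq n}$ is a non-negative martingale whose initial value is at most one, so Ville's inequality gives the simultaneous coverage.

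(b) We treat $U_T$, as the argument for $L_T$ is symmetric. It suffices to prove the bound with $4\eta$ in place of $\eta$, for $\eta\leq\frac12$. Let $N=T-n$ and $r=\sqrt{2\Lambda/N}$, so that $r\to0$ and $T^{-1/2}=o(r)$. Write $\ell=\ell(n,T)$, which lies in $[0,\Lambda]$ for $T\geq4$. Choose $m=2^k$ in $[\Lambda e^\ell,2\Lambda e^\ell)$. Then $B_k=O(\Lambda^3e^\Lambda)$.

We first show that, with probability tending to one,
\begin{equation}\label{eq:point}
\mu_k^+(z)\leq F(z)+\big(\sigma(z)+2\eta\big)r\qquad\text{for all }z\in\Y\,.
\end{equation}
Let $s=\sigma(z)+\eta\in[\eta,1]$ and $\mu=F(z)+(1+\eta)sr$. It is enough to show that $\mu_k^+(z)\leq\mu$, and we may assume that $\mu\leq1$. Consider the stakes $\alpha=\beta r/s$ with $\beta\in[1,1+\eta]$, which eventually lie in $(0,\frac12]$. Since $D=o_\PP(r)$ and $s^2\geq\sigma^2(z)+\eta^2$, with probability tending to one we have, for all $z$ and $\beta$,
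$$D\leq\tfrac14\eta sr\,,\qquad\sigma^2(z)+\big(\mu-F(z)\big)^2+3D\leq(1-\alpha)s^2\,.$$
On this event, \eqref{eq:log} and \eqref{eq:square} yield
$$\sum_{t=n+1}^T\log\Big(1+\alpha\big(\mu-f(X_t,z)\big)\Big)\geq N\Big(\alpha\big(1+\tfrac34\eta\big)sr-\tfrac12\alpha^2s^2\Big)=\Lambda\beta\big(2+\tfrac32\eta-\beta\big)\geq(1+\eta)\Lambda\,.$$
The last inequality holds at $\beta=1$ and $\beta=1+\eta$, and in between by concavity. Next, $(n+\sqrt T)^2\leq2T(n+1)$ implies that $\frac12e^{-2\ell}\leq(n+1)/N\leq2$. So, eventually, $1+|\log(\alpha\sqrt{n+1})|\leq2\Lambda$ for all these stakes, and their $\nu$-mass is at least $\log(1+\eta)/(8\Lambda^2)$. Therefore
$$M_T^+(z,\mu)\geq\frac{\log(1+\eta)}{8\Lambda^2}\,e^{(1+\eta)\Lambda}\geq B_k$$
for large $\Lambda$. As $M_T^+$ is non-decreasing in $\mu$, this proves \eqref{eq:point}.

If $n\leq\Lambda\sqrt T$, then $1/m\leq(n+\sqrt T)/(\Lambda T)\leq2/\sqrt T=o(r)$, and the first entry in \eqref{eq:band} gives the claim.

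If $n>\Lambda\sqrt T$, then $mn\geq\Lambda T/2$. Apply \Cref{lemma:osc} with $x=2\Lambda$. With probability at least $1-8\Lambda e^{-\Lambda}$, the function $\hat F_n-F$ varies by at most $180/\sqrt T$ on each cell. In that case $F$ varies by at most $1/m+180/\sqrt T=o(1)$ on each cell, and by \eqref{eq:sigma} we eventually have $\sigma(z)\leq\sigma(y)+\eta$ whenever $z\in C_k(y)$. Using \eqref{eq:point} and $1/n\leq1/\sqrt T$, the second entry in \eqref{eq:band} is at most $F(y)+(\sigma(y)+3\eta)r+181/\sqrt T$. The last term is $o(r)$, which concludes the proof.\qed
\end{proof}
For fixed $\delta$ and $n=o(T)$, we have $\Lambda/(T-n)\sim\ell(n,T)/T$. Hence, the upper bound matches \Cref{pro:lower}, including the leading constant.

\section{Application to CDF estimation}

\paragraph{Bands without a pilot}
For a CDF, the upper limit of \citet[Section~5]{clerico2025} is
$$\inf_{0<v\leq1-y}\kl_+^{-1}\Big(\hat F_T(y+v),\tfrac1T\log\tfrac{2\sqrt T}{v\delta}\Big)\,,$$
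where $\kl_+^{-1}(p,x)$ is the largest $q$ for which the Bernoulli relative entropy $\kl(p,q)$ is at most $x$. This inverse is non-decreasing in both arguments, and equals $p+(1+o(1))\sqrt{2p(1-p)x}$ as $x\to0$, locally uniformly in $p\in(0,1)$.

Suppose that $y\in(0,1)$ and $0<F'(y)<\infty$. Then the upper limit equals $F(y)+(1+o_\PP(1))\sigma(y)\sqrt{2T^{-1}\log T}$. Indeed, the choice $v=T^{-1/2}$ gives this value. For $v\leq T^{-1/2}\log T$, the first argument is at least $\hat F_T(y)$ and the second is at least $(\log T-\log\log T)/T$, so there is no first-order gain. For larger $v$, the first argument alone exceeds $F(y)$ by at least $(F'(y)+o_\PP(1))T^{-1/2}\log T$. The lower limit behaves in the same way.

Since $\ell(0,T)=\frac12\log T$, the band \eqref{eq:band} with $n=0$ is asymptotically narrower by a factor $\sqrt2$. By \Cref{pro:lower}, this is the whole first-order gain available at typical pairs $(F,y)$, as long as $n\leq T^{1/2+o(1)}$. With $n=\lfloor T^\gamma\rfloor$ and $\gamma\in(\frac12,1)$, the optimal factor becomes $(1-\gamma)^{-1/2}$.

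\paragraph{Reallocating the wealth}
Suppose now that the total wealth may be redistributed among the thresholds at deterministic dates $0=n_0<n_1<\cdots$, finitely or infinitely many. Between dates, each gambler bets only their own capital. Let $n(T)$ be the last date strictly before $T$. The total wealth at time $T$ is then an $(n(T),T)$-average, whose prior is the allocation made at $n(T)$. This is why (A1) allows a random total mass.

\begin{proposition}\label{pro:dates}
Consider CDF estimation, with $\delta<\frac12$. The following are equivalent.
\begin{itemize}
\item[(a)] There are bands $[L_T,U_T]$, each based at level $\delta$ on an $(n(T),T)$-average, such that for every continuous CDF $F$ we have $\PP(\forall T\geq1,\;L_T\leq F\leq U_T)\geq1-\delta$ and
$$\sup_{y\in\Y}\big(U_T(y)-L_T(y)\big)_+=O_\PP\big(\sqrt{T^{-1}\log\log T}\big)\,.$$
\item[(b)] There are infinitely many dates, and there is $A>0$ such that $n_{i+1}\leq n_i(\log n_i)^A$ for all large $i$.
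\end{itemize}
\end{proposition}
\begin{proof}
Suppose that (b) fails. We claim that $\ell(n(T),T)/\log\log T\to\infty$ along some sequence. This is clear if there are finitely many dates. Otherwise, $\log(n_{i+1}/n_i)/\log\log n_i\to\infty$ along a sequence of indices $i$, and we take $T=\min\{n_{i+1},n_i^2\}$. Then $n(T)=n_i\geq\sqrt T$, so $\ell(n(T),T)\geq\log(T/(2n_i))$, while $\log\log T\leq\log\log n_i+\log2$. The claim follows.

Apply \Cref{pro:lower} with $c=\frac12$, and pass to a subsequence along which its integrand tends to zero almost everywhere. Together with $\PP(L_T(y)\leq F(y))\geq1-\delta$, this gives a pair $(F,y)$ with $\sigma(y)>0$ such that
$$U_T(y)-L_T(y)\geq\tfrac12\sigma(y)\sqrt{2\ell(n(T),T)/T}$$
with probability at least $1-2\delta-o(1)$. So (a) fails.

Suppose that (b) holds. Let $\tau_1\geq3$ be a date from which the inequality in (b) applies, and let $\tau_{j+1}$ be the first date that is at least $2\tau_j$. The date preceding $\tau_{j+1}$ lies in $[\tau_j,2\tau_j)$, and so $\tau_{j+1}\leq2\tau_j(\log(2\tau_j))^A$. With $W_{n,T}$ as in \eqref{eq:W} for $T>n$, and set equal to $1$ for $T\leq n$, let
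$$W_T=\sum_{j\geq1}\frac{W_{\tau_j,T}}{j(j+1)}\,.$$
In words, the $j$th share of the capital is kept as cash until $\tau_j$, and is then invested once and for all.

We check that $W_T$ is an $(n(T),T)$-average. In each term with $\tau_j<T$, multiply the prior mass of each atom by its wealth at time $n(T)$, and divide its wealth at time $T$ by the same positive amount. By the martingale property, (A1) and (A2) then hold with pilot size $n(T)$. The cash can be placed at any threshold, with constant wealth. Finally, add the weighted priors, and at each atom average the wealths in proportion to their masses.

For $T<2\tau_1$, use the band $[0,1]$. For $T\geq2\tau_1$, let $j$ be the largest index with $\tau_j\leq T/2$, and use \eqref{eq:band} with pilot size $\tau_j$ and level $\delta/(j(j+1))$. This band is based on $W_T$ at level $\delta$. As $(W_T(F))_{T\geq0}$ is a non-negative supermartingale starting from one, Ville's inequality gives the coverage. We have $T<2\tau_{j+1}\leq4\tau_j(\log T)^A$, $j\leq\log_2T$ and $j\to\infty$. Hence, $\Lambda=\ell(\tau_j,T)+\log(j(j+1)/\delta)$ tends to infinity and is $O(\log\log T)$. \Cref{pro:upper} gives the bound on the width.\qed
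\end{proof}
Condition (b) forces at least a constant multiple of $\log T/\log\log T$ dates before time $T$. This order is reached by taking $n_1=4$ and $n_{i+1}=\lfloor n_i\log n_i\rfloor$.

\section{Technicalities}

We prove the two deviation bounds used above. For empirical CDFs, bounds of this kind are classical \citep{stute1982}, and a global inequality for monotonic processes is in \citet{nguyen2024}. The symmetrisation argument below follows \citet{bartl2023}.

\begin{lemma}\label{lemma:local}
Let $J\subseteq\Y$ be a closed interval, and let $g:\X\times J\to[0,1]$ be Borel and non-decreasing in its second argument. Assume that $\bar g(y)=\E_P[g(X,y)]$ is continuous and at most $b$. Then, for $N\geq1$ and $0<x\leq3Nb$,
$$\PP\bigg(\sup_{y\in J}\Big|\frac1N\sum_{t=1}^Ng(X_t,y)-\bar g(y)\Big|>\sqrt{\frac{12bx}N}\bigg)\leq4e^{-x}\,.$$
\end{lemma}
\begin{proof}
Since $g$ is monotonic and $\bar g$ is continuous, the supremum can be restricted to the rational points and the end points of $J$. It is thus enough to treat a maximum over a finite set, whose largest element we denote by $y^\star$. Let $Z_t(y)=\mathbb I\{V_t\leq g(X_t,y)\}$, where the $V_t$ are independent and uniform on $[0,1]$, and let $\zeta_t$ be independent random signs. For $\lambda>0$, Jensen's inequality and symmetrisation \citep[Lemma~6.3]{ledoux1991} give
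$$\E\exp\Big(\lambda\max_y\Big|\sum_{t=1}^N\big(g(X_t,y)-\bar g(y)\big)\Big|\Big)\leq\E\exp\Big(2\lambda\max_y\Big|\sum_{t=1}^N\zeta_tZ_t(y)\Big|\Big)\,.$$
The sets $\{t:Z_t(y)=1\}$ increase with $y$. So, given the $Z_t$, the sums on the right are positions of a simple random walk of length $S=\sum_tZ_t(y^\star)$. By L\'evy's inequality, the tail of its maximal modulus is at most twice that of its final modulus. The conditional expectation is then at most $4\cosh(2\lambda)^S$. As $S$ is binomial with mean at most $Nb$, and $\cosh(2\lambda)\leq1+3\lambda^2$ for $\lambda\leq1$, the right-hand side is at most $4e^{3Nb\lambda^2}$ for such $\lambda$. We conclude by Markov's inequality, with $\lambda=\sqrt{x/(3Nb)}$.\qed
\end{proof}

\begin{lemma}\label{lemma:osc}
Let $n,m\geq1$ be integers, $x>0$, and $\Delta=\hat F_n-F$. With probability at least $1-4me^{-x}$, all $y,z\in\Y$ such that $|\hat F_n(y)-\hat F_n(z)|\leq1/m$ satisfy
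$$|\Delta(y)-\Delta(z)|\leq18\sqrt{\frac x{mn}}+\frac{72x}n\,.$$
\end{lemma}
\begin{proof}
Let $b=3/m+48x/n$ and $\theta=\sqrt{12bx/n}$, so that $\theta\leq b/2$. As $F$ is continuous, there are points $0=y_0<\dots<y_q=1$, with $q\leq m$, such that $F$ increases by exactly $b$ on $J_i=[y_{i-1},y_i]$ for $i<q$, and by at most $b$ on $J_q$. Apply \Cref{lemma:local} on each $J_i$, with $g(\cdot,y)=f(\cdot,y)-f(\cdot,y_{i-1})$. With probability at least $1-4me^{-x}$, we have $|\Delta(y)-\Delta(y_{i-1})|\leq\theta$ for all $i$ and all $y\in J_i$.

On this event, $\hat F_n$ increases by at least $b/2>1/m$ on each $J_i$ with $i<q$. So, two points with $|\hat F_n(y)-\hat F_n(z)|\leq1/m$ lie in the same interval or in consecutive ones. Hence $|\Delta(y)-\Delta(z)|\leq3\theta$, which is at most the stated bound.\qed
\end{proof}

\section{Conclusion}

We determined the first-order cost of building a CDF band by averaging single-threshold bets. It is governed by $\log(T/(n+\sqrt T))$, where $n=o(T)$ is the number of observations available when the capital is allocated. Lowering it below $\frac12\log T$ at typical points requires a prior that depends on the candidate and on the data together.

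Our lower bounds apply to averages in the sense of (A1) and (A2), and not to all confidence bands. The band \eqref{eq:band} serves to show that they are sharp. Its coverage holds at every sample size, but we have not tuned its constants and make no claim about its numerical performance. In \Cref{pro:dates}, we identify the rate but not the best constant, and we do not treat dates that depend on the data.

Lastly, the lower bound for arbitrary priors is proved for CDFs only. For a process with smoother paths, a pilot should locate a discrepancy more accurately, and we expect a smaller price. We leave open how the trade-off \eqref{eq:main} depends on the regularity of the paths.

\end{document}
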